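# The Exact Price of Fitting the Prior: Online Prediction between Bayes and MDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes mixture and two-part Minimum Description Length (MDL) both maximize the evidence over a family of priors. For Bayes the family has one member, and for MDL it consists of weighted point masses. Every other family gives an empirical Bayes predictor. We determine the worst-case cumulative loss of all these predictors on countable classes of arbitrary processes that contain the truth. For dynamic prediction, the Kullback-Leibler and the Hellinger loss are *exactly* the length of a longest monotone path, in a metric defined by the family. For static prediction, the Hellinger loss is between $1/4$ and $e$ times this length. Predictions converge on every class if and only if the pointwise supremum of the priors has a finite sum $W$. Otherwise they fail even on an i.i.d. class. Fitting the prior multiplies Solomonoff's bound by at least $W$, whereas a suitable fixed prior only adds $\ln W$. We also obtain exact formulas for cold posteriors and for averaging over the $k$ best models.

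## 1 Introduction

"If you do not know which prior to use, let the data choose it." This advice is called empirical Bayes, or type II maximum likelihood [BB86]. One fixes a family $\Pi$ of priors and works with the member under which the observations are most probable. Two-part MDL is an instance: give each model a prior of its own, which puts weight $2^{-\text{code length}}$ on that model and nothing elsewhere.

What does this choice cost in prediction? For countable classes containing the true distribution $\mu$, the two extreme cases are classical. If $\mu$ has weight $w_\mu$, then the total expected loss of the Bayes mixture is at most $\ln w_\mu^{-1}$ [Sol78, Hut05]. Poland and Hutter [PH05] distinguished static and dynamic MDL prediction and proved bounds of order $w_\mu^{-1}$ for both. This order is attained even by Bernoulli classes [PH06]. Their results have since been extended to total variation [Hut09] and to approximate minimization [LMTY26]. These theorems do not cover a general family $\Pi$. The mixtures among which we choose carry no summable weights, there may be uncountably many of them, and the truth is usually not one of them.

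The statistical theory of empirical Bayes gives sufficient conditions for consistency, merging and contraction under regularity assumptions on the models [PRS14, RS17, RRP24]. Petrone, Rousseau and Scricciolo [PRS14] also give an inconsistent example on a countable class. There the closure of the family contains all point masses, so the method reduces to maximum likelihood. Other procedures between averaging and selection include keeping only the best few models [MR94, THR10] and taking power means of likelihoods [BG22]. We know of no earlier work that determines the total loss of such procedures over arbitrary countable classes.

In this work we find the worst-case loss for *every* family of priors. It is governed by a single number $V_\Pi$, defined by a deterministic variational problem. Let $w_i$ be the largest weight that a member of $\Pi$ gives to model $i$, and let $W=\sum_iw_i$. The main consequences are as follows.

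- Consistency on all classes is equivalent to $W<\infty$. For instance, fitting the parameter of a geometric prior can destroy consistency for i.i.d. data.
- For normalized priors, $V_\Pi\ge W\ln w_\mu^{-1}$. The fixed prior $w/W$ has loss at most $\ln W+\ln w_\mu^{-1}$.
- For $N$ equally weighted models, keeping the $k$ best gives $V_\Pi=(N-1)\frac{\ln k}{k-1}$. Raising the posterior to a power $\beta>1$ gives $V_\Pi\sim\beta^{-1}N^{1-1/\beta}\ln N$.

Section 2 fixes notation, and Section 3 defines the predictors and $V_\Pi$. Sections 4 and 5 contain the upper and lower bounds for dynamic and static prediction. Section 6 characterizes consistency. Section 7 evaluates $V_\Pi$ in applications, and Section 8 concludes.

## 2 Prerequisites and Notation

We use the framework of [PH05], except that the alphabet $\mathcal X$ may be countably infinite. The empty string is $\epsilon$, and $x_{<t}=x_1\dots x_{t-1}$. A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\sum_a\nu(xa)\le\nu(x)$. It is a *measure* if equality always holds and $\nu(\epsilon)=1$. A measure is *factorizable* if its symbols are independent.

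A *class* is a family $\mathcal C=(\nu_i)_{i\in I}$ of semimeasures with a countable index set $I$. The data come from one of them, a measure $\mu$. We call its index $0$; the predictors do not know this index. Expectations $\mathbf E$ refer to $\mu$, and only histories $x$ with $\mu(x)>0$ are considered. We write $\nu(a|x)=\nu(xa)/\nu(x)$ and $u^+=\max\{u,0\}$.

A *prior* is a vector $\pi\in[0,1]^I$ with $\sum_i\pi_i\le1$. Its Bayes mixture, or *evidence*, is $\xi_\pi(x)=\sum_i\pi_i\nu_i(x)$.

**Distance measures.** For a probability vector $p$ and a summable nonnegative vector $q$ on $\mathcal X$, the Kullback-Leibler and the Hellinger distance are
$$
d(p,q)=\sum_a\Big(p_a\ln\frac{p_a}{q_a}-p_a+q_a\Big),\qquad h(p,q)=\sum_a\big(\sqrt{p_a}-\sqrt{q_a}\big)^2 .
$$
If $q$ sums to one, $d$ is the usual relative entropy. Put $\psi(r)=r-1-\ln r$. From $\ln\sqrt r\le\sqrt r-1$ we get $(\sqrt r-1)^2\le\psi(r)$. Hence, with $Q=\sum_aq_a$,
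$$
h(p,q)\le d(p,q),\qquad d(p,q/Q)=d(p,q)-\psi(Q)\le d(p,q).\tag{1}
$$
The total losses of a predictor $\varphi$ are
$$
D(\varphi)=\sum_{t=1}^\infty\mathbf E\,d\big(\mu(\cdot|x_{<t}),\varphi(\cdot|x_{<t})\big),\qquad
H(\varphi)=\sum_{t=1}^\infty\mathbf E\,h\big(\mu(\cdot|x_{<t}),\varphi(\cdot|x_{<t})\big).
$$
The square loss $S(\varphi)$ is defined in the same way from $\sum_a(p_a-q_a)^2$. All our predictions lie in $[0,1]$, so $S\le4H$. If $H(\varphi)$ is finite, then the Hellinger distances are almost surely summable, and the predictions converge to the true probabilities.

The following known result is our point of comparison. It is not used in the proofs.

**Theorem 1** ([Sol78, Hut05, PH05]). *Consider a class of measures on a finite alphabet, with prior $w$. The Bayes mixture satisfies $H\le\ln w_\mu^{-1}$. Normalized dynamic, dynamic, and static MDL satisfy $H\le c\,w_\mu^{-1}$ with $c=2$, $8$, and $21$, respectively.*

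## 3 Maximal Evidence and Predictions

Let $\Pi$ be any nonempty set of priors. Its *envelope* and the total weight of the envelope are
$$
w_i=\sup_{\pi\in\Pi}\pi_i,\qquad W=\sum_{i\in I}w_i .
$$
Thus $W$ is the Shtarkov sum [Sht87] of $\Pi$, with the model index in the role of the observation. We assume $w_i>0$ for all $i$ and write $w_\mu=w_0$. The *maximal evidence* is
$$
\varrho(x)=\sup_{\pi\in\Pi}\xi_\pi(x).
$$

Until Section 6 we assume $W<\infty$. Then $\pi\mapsto\xi_\pi(x)$ is continuous on the compact set $\prod_i[0,w_i]$. Replacing $\Pi$ by its closure changes neither $\varrho$ nor $w$, so we may suppose that the supremum is attained at some $\pi^x\in\Pi$. All results hold for every choice among the maximizers.

**Definition 2.** The *dynamic* predictor is $\varrho(a|x)=\varrho(xa)/\varrho(x)$. It fits the prior anew for each possible next symbol.

**Definition 3.** The *static* predictor is $\varrho^{\rm static}(a|x)=\xi_{\pi^x}(xa)/\xi_{\pi^x}(x)$. This is the usual empirical Bayes prediction.

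Dividing by the sum over $a$ gives the normalized predictors $\varrho_{\rm norm}$ and $\varrho^{\rm static}_{\rm norm}$. If the sum vanishes, any probability vector may be used. Note that
$$
0\le\varrho^{\rm static}(a|x)\le\varrho(a|x)\le1.\tag{2}
$$
Let $\mathbf e_i$ be the $i$th unit vector. For a prior $w$, the family $\Pi=\{w\}$ gives Bayes, and $\Pi=\{w_i\mathbf e_i:i\in I\}$ gives the MDL predictors of [PH05].

**States and paths.** For $z\in[0,\infty)^I$ define
$$
|z|=\sum_iw_iz_i,\qquad F(z)=\sup_{\pi\in\Pi}\sum_i\pi_iz_i .
$$
We call $|z|$ the *mass* of $z$. Vectors are compared coordinatewise. The function $F$ is monotone, positively homogeneous and countably subadditive. Moreover $F(z)\le|z|$, with equality if $z$ has only one nonzero coordinate. For vectors of finite mass it follows that
$$
0\le F(z')-F(z)\le|z'|-|z|\qquad\text{whenever }z\le z'.\tag{3}
$$
A *state* is a vector $z\ge0$ of finite mass with $z_0=1$. The state after the history $x$ is the vector of likelihood ratios, $z(x)_i=\nu_i(x)/\mu(x)$. It satisfies $\varrho(x)=\mu(x)F(z(x))$ and $z(\epsilon)\le\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

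**Definition 4.** A *path to* a state $z$ is a nondecreasing map $\gamma$ from $[w_\mu,|z|]$ to states, such that $|\gamma(m)|=m$ for all $m$ and $\gamma(|z|)=z$. It necessarily starts at $\mathbf e_0$. We set
$$
\operatorname{len}(\gamma)=\int_{w_\mu}^{|z|}\frac{dm}{F(\gamma(m))},\qquad
V(z)=\sup_{\gamma\text{ path to }z}\operatorname{len}(\gamma),\qquad V_\Pi=V(\mathbf 1).
$$

Read backwards, a path is a schedule for refuting the false models gradually. Each unit of refuted mass is charged in inverse proportion to the evidence that remains. The number $V_\Pi$ depends on $\Pi$ and the true index, but not on the models.

**Lemma 5.** *(i) Every totally ordered set of states below $z$ lies on a path to $z$.*

*(ii) $V$ is monotone, and*
$$
\ln\frac{|z|}{w_\mu}\ \le\ V(z)\ \le\ \frac{|z|}{w_\mu}-1.\tag{4}
$$

**Proof.** (i) Add $\mathbf e_0$ and $z$ to the set. For comparable states $u,u'$, the distance $\sum_iw_i|u_i-u_i'|$ is the difference of their masses. So the map from mass to state is a monotone isometry from a subset of $[w_\mu,|z|]$ into a complete space. Extend it by continuity to the closure of this subset, and affinely across the remaining intervals.

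(ii) If $z\le z'$, a path to $z$ can be continued to $z'$ along a segment. The bounds follow from $w_\mu\le F(\gamma(m))\le m$. $\Box$

## 4 Dynamic Prediction

The analysis in [PH05] rests on the observation that the Bayes mixture minus the MDL maximum is a semimeasure. This bounds the total excess of $\sum_a\varrho(xa)$ over $\varrho(x)$, and all of that excess is then charged at the worst rate $w_\mu^{-1}$. We keep a separate account for each level of the evidence, much as Tanaka's formula does for a convex function of a martingale. The overall plan is the one familiar from sharp martingale inequalities [Bur84]: guess the value of the adversary's problem and check that no single step can increase it. The next lemma is this check.

**Lemma 6.** *Let $(p_a)_{a\in A}$ be countably many positive numbers with sum one. Let $z$ and $z^a$ be states with $\sum_ap_az^a\le z$, and put $\lambda=|z|-\sum_ap_a|z^a|$. Then*
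$$
V(z)\ \ge\ \sum_ap_aV(z^a)+\sum_ap_a\,\psi\Big(\frac{F(z^a)}{F(z)}\Big)+\frac{\lambda}{F(z)} .
$$

**Proof.** Write $Z=F(z)$ and $Z_a=F(z^a)$. These numbers are at least $w_\mu$.

We first express length in terms of levels. Let $\gamma$ be a path to $z$. By (3), the function $f(m)=F(\gamma(m))$ is nondecreasing and 1-Lipschitz, and it runs from $w_\mu$ to $Z$. For $s\ge w_\mu$, let $m_\gamma(s)$ be the largest $m$ with $f(m)\le s$. Then $f(m_\gamma(s))=\min\{s,Z\}$. Inserting $1/f(m)=\int_{f(m)}^\infty s^{-2}ds$ and exchanging the integrals gives
$$
\operatorname{len}(\gamma)=\int_{w_\mu}^\infty\frac{m_\gamma(s)-w_\mu}{s^2}\,ds.\tag{5}
$$

Now take any paths $\gamma^a$ to $z^a$, and write $m_a=m_{\gamma^a}$. Average them level by level:
$$
u(s)=\sum_ap_a\,\gamma^a(m_a(s)).
$$
The states $u(s)$ increase with $s$ and lie below $z$. By Lemma 5 they lie on a path $\gamma$ to $z$. We have $|u(s)|=\sum_ap_am_a(s)$ and
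$$
F(u(s))\le\sum_ap_a\min\{s,Z_a\}=s-\sum_ap_a(s-Z_a)^+.\tag{6}
$$

Let $w_\mu\le s<Z$. By (6), $|u(s)|\le m_\gamma(s)$. Between these two masses, the value of $F$ along $\gamma$ rises from $F(u(s))$ to $s$. So (3) and (6) give
$$
m_\gamma(s)\ge\sum_ap_am_a(s)+\sum_ap_a(s-Z_a)^+.\tag{7}
$$

Let $s\ge Z$. Then $m_\gamma(s)=|z|=\lambda+\sum_ap_a|z^a|$. Applying (3) along $\gamma^a$ shows that $|z^a|-m_a(s)\ge(Z_a-s)^+$. Hence
$$
m_\gamma(s)\ge\sum_ap_am_a(s)+\sum_ap_a(Z_a-s)^++\lambda.\tag{8}
$$

In both cases $Z_a\le Z$ and $Z_a>Z$, direct integration gives
$$
\int_{w_\mu}^Z\frac{(s-Z_a)^+}{s^2}\,ds+\int_Z^\infty\frac{(Z_a-s)^+}{s^2}\,ds=\frac{Z_a}Z-1-\ln\frac{Z_a}Z .
$$
Substituting (7) and (8) into (5), we therefore obtain
$$
\operatorname{len}(\gamma)\ge\sum_ap_a\operatorname{len}(\gamma^a)+\sum_ap_a\psi(Z_a/Z)+\lambda/Z .
$$
Choose each $\gamma^a$ within $\varepsilon$ of the supremum, and let $\varepsilon\to0$. $\Box$

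**Theorem 7.** *For every class of semimeasures containing the true measure $\mu$,*
$$
D(\varrho_{\rm norm})\le D(\varrho)\le V_\Pi .
$$

**Proof.** Fix a history $x$. Let $p_a=\mu(a|x)$ and $A=\{a:p_a>0\}$. Put $z=z(x)$, and for $a\in A$ put $z^a=z(xa)$ and $R_a=F(z^a)/F(z)$. The semimeasure property gives $\sum_{a\in A}p_az^a\le z$, so Lemma 6 applies.

For $a\in A$ we have $\varrho(a|x)=p_aR_a$. The other symbols satisfy
$$
\sum_{a\notin A}\varrho(xa)\le\sum_iw_i\sum_{a\notin A}\nu_i(xa)\le\sum_iw_i\Big(\nu_i(x)-\sum_{a\in A}\nu_i(xa)\Big)=\mu(x)\lambda .
$$
Consequently
$$
d\big(p,\varrho(\cdot|x)\big)\le\sum_{a\in A}p_a\psi(R_a)+\frac\lambda{F(z)}\le V(z(x))-\sum_{a\in A}\mu(a|x)V(z(xa)).
$$
Take expectations and sum over time. The right side telescopes, and $V\ge0$. Thus $D(\varrho)\le V(z(\epsilon))\le V_\Pi$. The first inequality of the theorem is (1). $\Box$

For lower bounds we need to follow a path in small steps, one model at a time.

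**Lemma 8.** *For every $v<V_\Pi$ and $\varepsilon>0$ there are states $\mathbf 1\ge z^0\ge z^1\ge\dots\ge z^n=\mathbf e_0$, in which neighbors differ in exactly one coordinate, such that*
$$
\Delta_t:=|z^{t-1}|-|z^t|\le\varepsilon\qquad\text{and}\qquad\sum_{t=1}^n\frac{\Delta_t}{F(z^{t-1})}>v .
$$

**Proof.** Take a path $\gamma$ to $\mathbf 1$ of length greater than $v$. Since the integrand is continuous, there is a partition $(m_j)$ of $[w_\mu,W]$ of mesh at most $\varepsilon$ with $\sum_j(m_j-m_{j-1})/F(\gamma(m_j))>v$.

In each $\gamma(m_j)$, set the coordinates outside a finite set $J\ni0$ to zero. This increases neither the denominators nor the mass increments. The increments tend to their old values as $J$ grows, so the sum still exceeds $v$ for large $J$. Finally split each step into steps that change one coordinate. By monotonicity of $F$, the sum does not decrease. List the resulting states in decreasing order. $\Box$

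**Theorem 9.** *For every family $\Pi$ with $W<\infty$,*
$$
\sup_{\mathcal C}D(\varrho)=\sup_{\mathcal C}D(\varrho_{\rm norm})=\sup_{\mathcal C}H(\varrho)=\sup_{\mathcal C}H(\varrho_{\rm norm})=V_\Pi .
$$
*The suprema are unchanged if we admit only factorizable binary measures and a deterministic $\mu$.*

**Proof.** By (1) and Theorem 7, it suffices to bound both Hellinger losses from below. Take the states of Lemma 8. Let $\nu_i$ output $0$ with probability $z_i^0$ at time $1$, with probability $z_i^t/z_i^{t-1}$ at time $t+1$ for $1\le t\le n$, and with certainty afterwards. Here $0/0=1$. Then $\mu=\nu_0$ is concentrated on $0^\infty$.

For $x=0^t$ with $1\le t\le n$ we find
$$
\varrho(x)=F(z^{t-1}),\qquad\varrho(x0)=F(z^t),\qquad\varrho(x1)=F(z^{t-1}-z^t)=\Delta_t .
$$
The last equality holds because only one coordinate changes. The Hellinger distance is at least the value predicted for the impossible symbol $1$. For $\varrho$ this value is $\Delta_t/F(z^{t-1})$. For $\varrho_{\rm norm}$ it is
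$$
\frac{\Delta_t}{F(z^t)+\Delta_t}\ \ge\ \frac1{1+\varepsilon/w_\mu}\cdot\frac{\Delta_t}{F(z^{t-1})}.
$$
Sum over $t$, and let $\varepsilon\to0$ and $v\to V_\Pi$. $\Box$

So neither random data, nor dependence, nor a larger alphabet helps the adversary. If distinct models are desired, they can be modified after their first $1$ without affecting the loss. One particular path needs only i.i.d. models.

**Example 10.** The *straight path* consists of the states $\mathbf e_0+r(\mathbf 1-\mathbf e_0)$, $0\le r\le1$. Let $\mathcal X=I$, and let $\nu_i$ output $i$ with probability $\varepsilon$ and $0$ otherwise, independently at each time. After $x=0^t$ we are on the straight path at $r_t=(1-\varepsilon)^t$, and
$$
\sum_{a\ne0}\varrho(xa)=(W-w_\mu)(r_t-r_{t+1}).
$$
Thus $H(\varrho)$ is at least a Riemann sum of mesh $\varepsilon$ for the length of this path. The same holds for $\varrho_{\rm norm}$, up to a factor $1+\varepsilon W/w_\mu$.

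## 5 Static Prediction

The Kullback-Leibler loss of a static predictor can be infinite already for MDL with two models [PH05]. The other losses are again governed by $V_\Pi$.

**Theorem 11.** *For every class of semimeasures containing the true measure $\mu$, both $H(\varrho^{\rm static})$ and $H(\varrho^{\rm static}_{\rm norm})$ are at most $e\,V_\Pi$.*

**Proof.** We first note that
$$
(\sqrt L-1)^2\le\psi(R)+(e-1)(R-L)\qquad\text{for }0\le L\le R,\ R>0.\tag{9}
$$
The left side is convex in $L$ and the right side is affine, so it is enough to check the endpoints. The case $L=R$ was seen in Section 2. The case $L=0$ is $\ln(eR)\le eR-1$.

Keep the notation from the proof of Theorem 7, and let sums over $a$ range over $A$. Put $L_a=\varrho^{\rm static}(a|x)/p_a$. By (2), $L_a\le R_a$. Since $\pi^x\le w$, we also have
$$
\tau:=1-\sum_ap_aL_a=\frac1{F(z)}\sum_i\pi_i^x\Big(z_i-\sum_ap_az_i^a\Big)\le\frac\lambda{F(z)}.
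$$
The static predictions sum to at most one, and normalization can only raise them. Hence the Hellinger distance of either predictor is at most $2-2\sum_ap_a\sqrt{L_a}$. By (9),
$$
\begin{aligned}
2-2\sum_ap_a\sqrt{L_a}&=\sum_ap_a(\sqrt{L_a}-1)^2+\tau\\
&\le\sum_ap_a\psi(R_a)+(e-1)\sum_ap_a(R_a-1)+e\tau\\
&\le e\Big(\sum_ap_a\psi(R_a)+\frac\lambda{F(z)}\Big)+(e-1)\sum_ap_a\ln R_a .
\end{aligned}
$$
All sums converge, because $R_a\ge w_\mu/F(z)$ and $\sum_ap_aR_a\le|z|/F(z)$. By Lemma 6, the last line is at most $U(z)-\sum_ap_aU(z^a)$, where
$$
U(z)=e\,V(z)-(e-1)\ln\frac{F(z)}{w_\mu}.
$$
From (4) and $w_\mu\le F(z)\le|z|$ we get $0\le U\le eV$. Telescoping as before proves the claim. $\Box$

The construction of Theorem 9 need not hurt a static predictor, which may be ignoring the model that is being refuted. We therefore let that model become prominent first, through a rare event.

**Theorem 12.** *For every $v<V_\Pi$ there is a class of binary measures on which all four predictors have $H\ge v/4$ and $S\ge v/4$.*

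**Proof.** Take the states of Lemma 8 with $\varepsilon=w_\mu$. Put $Z_t=F(z^{t-1})$ and $\eta_t=\Delta_t/(3Z_t)\le\frac13$. Under $\nu_i$ the first symbol is $0$ with probability $z_i^0$. Then come $n$ independent blocks of two symbols, and then zeros. With $\theta=z_i^t/z_i^{t-1}$ and $0/0=1$, block $t$ has the following law under $\nu_i$:
$$
00\ \text{ with probability }\theta(1-\eta_t),\qquad10\ \text{ with probability }\theta\eta_t,\qquad11\ \text{ with probability }1-\theta .
$$
Under $\mu$ we have $\theta=1$. So the state at the start of block $t$ is almost surely $z^{t-1}$.

With probability $\eta_t$, block $t$ begins with $1$. Let $x$ be a history ending at this point. Then $\mu(0|x)=1$, whereas
$$
\frac{\varrho(x0)}{\mu(x)}=F(z^t)\le Z_t,\qquad\frac{\varrho(x)}{\mu(x)}\ge\frac{\varrho(x1)}{\mu(x)}=\frac{F(z^{t-1}-z^t)}{\eta_t}=3Z_t .
$$
By these bounds and (2), every predictor gives at most $\frac13$ to the symbol $0$. All models are measures, so each predictor's two values sum to at least one. Hence it gives at least $\frac23$ to the symbol $1$.

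The square distance is then at least $\frac89$, and the Hellinger distance is at least $2-2/\sqrt3$. Both exceed $\frac34$. So both total losses are at least $\frac34\sum_t\eta_t>v/4$. $\Box$

**Corollary 13.** *Let $W<\infty$, and let $\varphi$ be any of the four predictors. Then*
$$
\tfrac14V_\Pi\le\sup_{\mathcal C}H(\varphi)\le e\,V_\Pi,\qquad\tfrac14V_\Pi\le\sup_{\mathcal C}S(\varphi)\le4e\,V_\Pi .
$$
*On every class containing $\mu$, the predictions converge to the true probabilities almost surely.*

For a single prior, every path has length $\ln(W/w_\mu)$, so Theorem 7 contains Solomonoff's bound. For MDL, (4) gives $V_\Pi\le w_\mu^{-1}-1$, and the constants $2,8,21$ of Theorem 1 become $1,1,e$.

## 6 Consistency

The condition $W<\infty$ is a Kraft-type inequality for the envelope. It places no restriction on the number of priors. We now show that it is necessary for every family.

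If $W=\infty$, the maximal evidence need not be attained. We therefore allow the static predictor to use any $\pi^x\in\Pi$ with $\xi_{\pi^x}(x)\ge\frac12\varrho(x)$.

**Theorem 14.** *Let $\Pi$ be any family with $W=\infty$.*

*(i) There is a class of factorizable binary measures on which, almost surely, all four predictors infinitely often give at most $\frac13$ to a symbol that is certain.*

*(ii) There is an i.i.d. class on a countable alphabet, with a symbol $*$ of true probability zero, such that almost surely*
$$
\varrho^{\rm static}(*|x_{<t})\to\tfrac13\qquad\text{and}\qquad\varrho(*|x_{<t})\to\tfrac13 .
$$

**Proof.** (i) Number the false models $1,2,\dots$ The data consist of independent blocks of two symbols. Under $\mu$, block $i$ is $10$ with probability $w_i/6$ and $00$ otherwise. The model $\nu_i$ outputs $11$ in block $i$ and agrees with $\mu$ in all other blocks.

Let $x$ end with a $1$ in the first position of block $i$. Then $\mu(0|x)=1$. Every model has $\nu_j(x0)\le\mu(x)$, so $\varrho(x0)\le\mu(x)$. On the other hand,
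$$
\varrho(x)\ge\varrho(x1)\ge w_i\nu_i(x1)=6\mu(x).
$$
Thus all four predictors give at most $\frac13$ to the symbol $0$. Since $\sum_iw_i=\infty$, the second Borel-Cantelli lemma shows that this happens for infinitely many $i$.

(ii) We adapt the idea of Bahadur's counterexample for maximum likelihood [Bah58], in which each model is rewarded for one rare observation. Partition $I\setminus\{0\}$ into finite sets $B_1,B_2,\dots$ with
$$
W_j:=\sum_{i\in B_j}w_i\ge4^{4^{j+1}} .
$$
Let $\mathcal X=(I\setminus\{0\})\cup\{*\}$. Define $P(*)=0$ and $P(i)=2^{-j}w_i/W_j$ for $i\in B_j$. Let $\mu$ be i.i.d. with law $P$. For $i\neq0$, let $\nu_i$ be i.i.d. with law $\frac13(P+\delta_i+\delta_*)$, where $\delta_a$ is the point mass at $a$.

The probability that none of the first $4^j$ symbols lies in $B_j$ is at most $\exp(-2^j)$. So almost surely, for all large $j$, some $i\in B_j$ occurs among them. For the observed history $x$ of length $t\in[4^j,4^{j+1})$ we then have
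$$
\frac{\varrho(x)}{\mu(x)}\ge\frac{w_i\nu_i(x)}{\mu(x)}\ge\frac{3^{-t}w_i}{P(i)}\ge3^{-t}W_j\ge(4/3)^t .
$$
Hence $\mu(x)/\varrho(x)\to0$. Every prior satisfies $\xi_\pi(x*)=\frac13\big(\xi_\pi(x)-\pi_0\mu(x)\big)$. Therefore both predictions for $*$ lie between $\frac13\big(1-2\mu(x)/\varrho(x)\big)$ and $\frac13$. $\Box$

Together with Corollary 13, this gives the characterization. For static and dynamic prediction alike, consistency on all classes, consistency on all i.i.d. classes, and $W<\infty$ are equivalent.

**Example 15.** Let $I=\{0,1,2,\dots\}$. The geometric priors $\pi_i=(1-q)q^i$ with $0\le q<1$ have $w_i\ge1/(e(i+1))$, as the choice $q=i/(i+1)$ shows. So fitting $q$ is inconsistent on some i.i.d. class, although each fixed $q\in(0,1)$ is consistent on all classes.

A much larger family can be safe. The set of all priors with $\sum_ii^\alpha\pi_i\le1$, where $\alpha>0$, has $w_i=i^{-\alpha}$ for $i\ge1$. It is consistent on all classes exactly when $\alpha>1$.

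## 7 Applications

We now evaluate $V_\Pi$ for several procedures in common use. Each value is the exact worst case for dynamic prediction by Theorem 9. It describes static prediction within the constants of Corollary 13.

### 7.1 Hyperparameters

**Corollary 16.** *(i) If $1\le W<\infty$, then $V_\Pi\ge\max\{W\ln w_\mu^{-1},\,W-1\}$.*

*(ii) Let $\bar\pi$ be an average of members of $\Pi$ under some hyperprior. If $w\le\kappa\bar\pi$, then $V_\Pi\le\kappa(1+\ln w_\mu^{-1})$.*

**Proof.** (i) On the straight path, $F\le\sup_\pi\big(\pi_0+r(1-\pi_0)\big)=w_\mu+r(1-w_\mu)$. Hence
$$
V_\Pi\ge(W-w_\mu)\int_0^1\frac{dr}{w_\mu+r(1-w_\mu)}\ge W-1 .
$$
For $w_\mu<1$, the middle term equals $\frac{W-w_\mu}{1-w_\mu}\ln w_\mu^{-1}$, and the fraction is at least $W$.

(ii) We have $W\le\kappa$, and $F(z)\ge\sum_i\bar\pi_iz_i\ge|z|/\kappa$. So every path has length at most
$$
\int_0^\kappa\frac{dm}{\max\{w_\mu,m/\kappa\}}=\kappa(1+\ln w_\mu^{-1}).\qquad\Box
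$$

By comparison, Bayes with the prior $\bar\pi$ has loss at most $\ln\kappa+\ln w_\mu^{-1}$. For $k$ normalized priors with disjoint supports, $W=\kappa=k$. Choosing among them multiplies the Bayes bound by $k$, while averaging them adds $\ln k$. By Example 10, the lower bound in (i) is reached in the limit by i.i.d. classes for dynamic prediction.

**Example 17.** In variable selection, models are indexed by the subsets $T$ of $K$ variables. A standard family is $\pi_T=\theta^{\#T}(1-\theta)^{K-\#T}$, with the inclusion probability $\theta$ fitted to the data [GF00]. Scott and Berger [SB10] showed that this can behave quite differently from full Bayes.

For $0<k<K$ we have $\binom Kk(k/K)^k(1-k/K)^{K-k}\ge(2K)^{-1/2}$ [CT06, Lemma 17.5.1]. The terms with $k=0$ and $k=K$ equal one, so $W\ge\sqrt{K/2}$. The Beta$(\frac12,\frac12)$ hyperprior satisfies $w\le2\sqrt K\,\bar\pi$ [WST95]. Therefore
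$$
\sqrt{K/2}\,\ln w_\mu^{-1}\ \le\ V_\Pi\ \le\ 2\sqrt K\,(1+\ln w_\mu^{-1}).
$$
If the true model uses one variable, then $1/(eK)\le w_\mu\le1/K$. Fitting $\theta$ then has worst-case loss of order $\sqrt K\ln K$, against $O(\ln K)$ for full Bayes. The worst case here is over arbitrary models attached to the subsets.

### 7.2 Cold posteriors and the $k$ best models

Fix a prior $w$ with positive weights. Let $G\subseteq[0,1]^I$ be invariant under exchanging any two coordinates, with $\sup_{g\in G}g_i=1$. The family $\Pi=\{(g_iw_i)_i:g\in G\}$ has envelope $w$, and
$$
\varrho(x)=\big\|(w_i\nu_i(x))_i\big\|,\qquad\text{where }\ \|y\|=\sup_{g\in G}\sum_ig_iy_i\ \text{ for }y\ge0 .
$$
We call this a *symmetric rule*. Bayes and MDL are the $\ell_1$ and $\ell_\infty$ norms. Two other cases are of particular interest.

- If $G$ consists of the indicators of sets of at most $k$ indices, then $\|y\|$ is the sum of the $k$ largest entries. The static predictor averages the $k$ best models with their posterior weights.
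- If $G$ is the nonnegative part of the unit ball of $\ell_{\beta/(\beta-1)}$, then $\|y\|$ is the $\ell_\beta$ norm. By the equality case of Hölder's inequality, the static predictor weights the models in proportion to $(w_i\nu_i(x))^\beta$. This is the *cold posterior*.

For symmetric rules, a longest path is obtained by clipping the false weights.

**Theorem 18.** *Let $n(r)$ be the number of indices $i\ne0$ with $w_i>r$. Define $w^{(r)}_0=w_\mu$ and $w^{(r)}_i=\min\{w_i,r\}$ for $i\ne0$. Every symmetric rule has*
$$
V_\Pi=\int_0^\infty\frac{n(r)}{\|w^{(r)}\|}\,dr .
$$

**Proof.** Use the coordinates $y_i=w_iz_i$, in which $F(z)=\|y\|$. For $m\in[w_\mu,W]$, consider the vectors with $0\le y\le w$, $y_0=w_\mu$ and $\sum_iy_i=m$. They form a compact subset of $\ell_1$, on which the norm is continuous. Among the minimizers of the norm, choose one that minimizes $\sum_iy_i^2$.

Suppose that $y_i<y_j$ and $y_i<w_i$ for some $i,j\ne0$. Moving a small amount from $y_j$ to $y_i$ is then feasible. It produces a convex combination of $y$ and the vector obtained by exchanging these coordinates. So the norm does not increase, while the sum of squares decreases. This is a contradiction.

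It follows that $y=w^{(r)}$ with $r=\max_{j\ne0}y_j$. Thus the clipped vectors minimize the norm at every mass. They increase with $r$, so they form a longest path. Their mass is $w_\mu+\int_0^rn(u)\,du$, and substitution gives the formula. $\Box$

**Corollary 19.** *Consider $N\ge2$ models of equal weight.*

*(i) For the $k$ best models, $2\le k\le N$,*
$$
V_\Pi=(N-1)\,\frac{\ln k}{k-1}.
$$

*(ii) For the cold posterior, with $b=(N-1)^{1/\beta}$,*
$$
\frac{N-1}b\ln(1+b)\ \le\ V_\Pi=\frac{N-1}b\int_0^b\frac{du}{(1+u^\beta)^{1/\beta}}\ \le\ \frac{N-1}b(1+\ln b).
$$

*Under any other prior on $N$ models, $V_\Pi$ is at least as large when $\mu$ is a model of least weight.*

**Proof.** Theorem 18 gives $V_\Pi=(N-1)\int_0^1dr/\|(1,r,\dots,r)\|$. The norm is $1+(k-1)r$ in (i). In (ii) it is $(1+(br)^\beta)^{1/\beta}$, which lies between $\max\{1,br\}$ and $1+br$.

If $\mu$ has least weight, then $n(r)=N-1$ for $r<w_\mu$. This part of the integral in Theorem 18 already equals the value for equal weights. $\Box$

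So the order $\ln N$ is retained only if a constant fraction of all models is kept, or if $\beta=1+O(1/\ln N)$. For $\beta=1+c/\ln N$ with fixed $c>0$, we get $V_\Pi\sim e^c\ln N$.

If we ask for a bound in terms of $w_\mu$ alone, then no order of growth lies between the two in Theorem 1.

**Corollary 20.** *Fix a symmetric rule on an infinite index set. Let $c_n$ be the norm of a vector with $n$ entries equal to $1/n$ and all others zero, and let $c=\inf_nc_n$.*

*(i) If $c>0$, then $\ln w_\mu^{-1}\le V_\Pi\le c^{-1}\ln w_\mu^{-1}$ for every normalized prior.*

*(ii) If $c=0$, then the supremum of $V_\Pi$ over the priors with a given $w_\mu\in(0,1)$ is exactly $w_\mu^{-1}-1$.*

**Proof.** (i) Let $y$ have $n$ nonzero entries. Averaging over their permutations gives $\|y\|\ge c_n\sum_iy_i\ge c\sum_iy_i$. By monotonicity, $\|y\|\ge c\sum_iy_i$ holds for all $y\ge0$. Hence $cm\le F(\gamma(m))\le m$ on every path.

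(ii) The upper bound is (4). Take a normalized prior whose false weights are all at most $1/n$. Each finite part of the vector of false weights is a convex combination of vectors with at most $n$ nonzero entries, all equal to $1/n$. So the vector of false weights has norm at most $c_n$. It follows that $F\le w_\mu+c_n$ on every path, and $V_\Pi\ge(1-w_\mu)/(w_\mu+c_n)$. Now choose $n$ with $c_n$ small. $\Box$

Case (ii) includes every fixed $k$ and every $\beta>1$. In terms of $w_\mu$ alone, even a slightly cooled posterior has the same worst case as MDL.

### 7.3 Learning rates above one

Often only the likelihood is raised to a power. Given a prior $v$ with positive weights and $\beta>1$, one predicts with
$$
\frac{\sum_iv_i\,\nu_i(x)^\beta\,\nu_i(a|x)}{\sum_iv_i\,\nu_i(x)^\beta}.\tag{10}
$$
Summability of a power of the prior is a familiar sufficient condition in the theory of MDL and of posterior convergence [BC91, Zha06]. For (10) we obtain the exact condition.

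**Corollary 21.** *The predictor (10) converges almost surely on every class containing $\mu$ if and only if $\sum_iv_i^{1/\beta}<\infty$. If the sum diverges, the predictor fails on an i.i.d. class.*

**Proof.** Let $\Pi$ consist of the vectors $(v_ig_i)_i$ with $g\ge0$ and $\sum_iv_ig_i^{\beta/(\beta-1)}\le1$. By Hölder's inequality, these are priors and $F(z)=(\sum_iv_iz_i^\beta)^{1/\beta}$. The evidence is maximized by $g_i$ proportional to $\nu_i(x)^{\beta-1}$, so (10) is the static predictor. The envelope is $w_i=F(\mathbf e_i)=v_i^{1/\beta}$. Apply Corollary 13 and Theorem 14. $\Box$

## 8 Discussion

The logarithmic bound for Bayes and the linear bound for MDL are two values of one quantity. The envelope of a family of priors decides whether learning is guaranteed at all. The speed depends on how much of the envelope's mass can remain unrefuted while the maximal evidence is small. Adding priors that stay under the same envelope can only decrease $V_\Pi$, so a larger family need not be a worse one.

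Our lower bounds concern the worst case over model classes. A particular class may behave much better, as the positive results for regular statistical models show. The bounds say that such guarantees must use properties of the models, and cannot follow from the priors and the assumption $\mu\in\mathcal C$ alone. All our upper bounds rely on that assumption.

Two questions remain open. For static prediction we have determined the worst case only up to absolute constants, and an exact formula would have to account for rare events like those in Theorem 12. For i.i.d. classes we have the exact consistency condition, and the exact dynamic loss whenever the straight path is longest, as in Corollary 19. The worst-case i.i.d. loss for a general family is not determined here.
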